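# Distributed Compression of Non-Gaussian Diffusion Fields: Codes, Exact Asymptotics, and Dense Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors that sample a random field on an interval and describe independent snapshots of it to one decoder, under mean-squared error. We determine the optimal distortion to first order, for unrestricted block length, when the total rate $R$ and the ratio $n/R$ both grow. The fields are square-integrable jump diffusions with a bounded, smooth, uniformly nondegenerate diffusion coefficient. They may have hidden components and a drift with memory, so they need be neither Gaussian nor Markov. If $s(u)$ is the mean volatility at location $u$ and the rate is spread with density $Rr(u)$, the least distortion is $(1+o(1))\frac1{4R}\int s^2/r$. Dithered lattice quantizers with binning attain this value. No code does better, even if the sensors hear and answer each other's messages. With the best allocation of rate, the distortion is asymptotically $\pi^2/8$ times that of a centralized encoder, for every field in the class. We apply the results to a wireless network with vanishing per-node throughput, and to the planar Brownian sheet.

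## I. Introduction

### A. Dense Sensor Networks

Servetto [1] proposed lattice codes with side information for a dense network that observes a Brownian field. He argued that the field can be estimated accurately although each node's throughput tends to zero. He left open the rate/distortion problem that this network defines, and asked what happens for non-Gaussian sources.

We solve that problem at high total rate for a large class of non-Gaussian fields. The main difficulty is the converse. Each node sends a vanishing number of bits per sample, so classical high-resolution theory does not apply. Nor can we simply replace the field by a Gaussian approximation, since separate encoders can exploit fine features of a distribution that mean-square approximation ignores.

### B. Rate Distortion for a Field

*1) Problem statement.* Let $X=(X_u)_{u\in[0,1]}$ take values in $\mathbb R^d$. Node $i$ sees $N$ independent snapshots of $X$ at $u_i=i/n$, for $1\le i\le n$. The block length $N$ is unrestricted, and all parties share randomness independent of the field.

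In a *code*, nodes write bits on a public board for a bounded number of steps. The board and the shared randomness determine who writes next, and the bit may also depend on the writer's samples. The rate of a node is $(\ln2)/N$ times the expected number of bits it writes. The decoder reads the final board $\Pi$, and $D_u$ is its mean-squared error per snapshot at location $u$. A code is *noninteractive* if each node writes one fixed-length message without reading the board.

*2) The fields.* We take $X$ to be the first $d$ coordinates of a process $Z$ in $\mathbb R^p$ with
$$dZ_u=b_u\,du+\Sigma(V_u,Z_u)\,dW_u+dL_u. \tag{1}$$
We assume the following.

- **(A1)** The $p\times p$ matrix function $\Sigma$ is bounded, has bounded continuous first and second derivatives, and satisfies $\Sigma\Sigma^\top\succeq cI$ for some $c>0$.
- **(A2)** $W$ is a Brownian motion for a filtration $(\mathcal F_u)$. The drift $b$ is progressively measurable, with $\sup_u E|b_u|^2<\infty$.
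- **(A3)** $Z_0$ is square integrable. $V$ is a finite-dimensional càdlàg process, continuous in probability. $L$ is a square-integrable Lévy process with no Gaussian part. $Z_0$ and the whole paths $V,L$ are $\mathcal F_0$-measurable, and so are independent of $W$.

The class includes nonlinear diffusions, equations with delayed or hidden drift, bounded stochastic volatility models, and all square-integrable Lévy processes with a nondegenerate Gaussian part.

Let $\sigma_u$ consist of the first $d$ rows of $\Sigma(V_u,Z_u)$, and define
$$S_u=(\sigma_u\sigma_u^\top)^{1/2},\qquad s(u)=E\operatorname{tr}S_u .$$
The assumptions imply that
$$E|Z_t-Z_u|^2\le C|t-u|,\qquad u\mapsto\sigma_u\text{ is continuous in }L^4. \tag{2}$$
In particular $s$ is continuous and positive.

### C. Related Work

*1) Codes and quantizers.* Quantization followed by binning is due to Berger and Tung [2]. Its lattice forms are developed in [3], [4], [5]. Our encoders are of this known type.

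*2) Performance bounds.* Zamir and Berger [5] showed that, for a fixed number of sources with a joint density, separate encoding loses nothing at high resolution. At general distortion, the quadratic Gaussian problem is solved for two encoders [6], [7], for one target in a tree [8], and under further sufficient conditions [9]. Gaussian sources are the hardest for a given covariance [10]. This gives achievable rates for other sources, but no converse. For a centralized encoder, Berger [11] found $D\sim2/(\pi^2R)$ for standard Brownian motion, and Dereich [12] treated scalar diffusions.

*3) Dense networks.* Marco et al. [13] showed that identical scalar quantizers need unbounded total rate as the density grows. Kashyap et al. [14] showed that bounded rate suffices for Gaussian fields, and Neuhoff and Pradhan [15] computed the limiting Berger–Tung rate. These are the closest earlier works. They do not give a matching converse over all codes.

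*4) Tools.* We use Föllmer's relation between entropy and forward and backward drifts [16], the rectangle property of communication protocols (see [17]), and the I–MMSE formula [18]. The last step of our converse is a Cramér–Rao type argument, as used for the CEO problem in [19].

### D. Main Contributions and Organization of the Paper

**Theorem 1.** *Assume (A1)–(A3). Let $r$ be continuous and positive on $[0,1]$, with $\int r=1$. Give node $i$ rate at most $Rr(u_i)/n$, and let $R\to\infty$ and $n/R\to\infty$. Then every sequence of codes satisfies*
$$\liminf R\int_JD_u\,du\ \ge\ \int_J\frac{s(u)^2}{4r(u)}\,du \tag{3}$$
*for every interval $J\subseteq[0,1]$. There is a sequence of noninteractive codes for which $R\int_JD_u\,du$ converges to the right side for all $J$ simultaneously.*

Thus, to first order, the drift and the jumps cost nothing and interaction gains nothing.

Let $D_n(R)$ be the infimum of $\int_0^1D_u\,du$ over codes of total rate at most $R$. Let $D_X(R)$ be the Shannon distortion-rate function of $X$ in $L^2[0,1]$, which describes an encoder that sees the whole field.

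**Theorem 2.** *Assume (A1)–(A3), and put $A=\int_0^1s$. As $R\to\infty$ and $n/R\to\infty$, with or without interaction,*
$$D_n(R)\sim\frac{A^2}{4R},\qquad D_X(R)\sim\frac{2A^2}{\pi^2R},\qquad \frac{D_n(R)}{D_X(R)}\to\frac{\pi^2}{8}.$$

Section II constructs the codes, and Section III proves the converse. Section IV completes the proof of Theorem 2, and treats the network of [1] and a planar field. The Appendix computes $D_X$.

## II. Design of Lattice Codes

### A. Definitions

Fix numbers $g_i>0$. For $\lambda>0$, let $U_i(\lambda)$ be $X_{u_i}$ plus independent Gaussian noise of covariance $(\lambda^2g_i)^{-1}I$. Let $m_u(\lambda)$ be the minimum mean-squared error in estimating $X_u$ from all the $U_i(\lambda)$. Our codes imitate these observations at a level $\lambda_0$.

### B. Encoding/Decoding Algorithms

There are lattices in $\mathbb R^k$ whose normalized second moments $G_k$ tend to $1/(2\pi e)$ [3]. Node $i$ scales such a lattice to second moment $(\lambda_0^2g_i)^{-1}$ per dimension. For each coordinate of its samples, it adds a shared dither, uniform on the Voronoi cell, to a block of $k$ values and takes the nearest lattice point. It then bins a long sequence of these points. The decoder recovers the points jointly, subtracts the dithers, and estimates the field.

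### C. Rate Computation

**Lemma 1.** *Consider any mean-square continuous field on a compact set, observed at finitely many nodes. Suppose that*
$$R_i>g_i\int_0^{\lambda_0}\lambda\,m_{u_i}(\lambda)\,d\lambda\quad\text{for all }i. \tag{4}$$
*Then for each $\epsilon>0$ there is a noninteractive code with these rates and with $D_u\le m_u(\lambda_0)+\epsilon$ for all $u$.*

*Proof.* Let $T$ be a nonempty set of nodes, and write $U=U(\lambda_0)$. The I–MMSE formula says that the derivative of mutual information with respect to the noise precision is half the minimum mean-squared error [18]. Hence
$$I(X;U_T|U_{T^c})=\sum_{i\in T}g_i\int_0^{\lambda_0}\lambda\operatorname{mmse}\big(X_{u_i}\,\big|\,U_T(\lambda),U_{T^c}\big)\,d\lambda<\sum_{i\in T}R_i. \tag{5}$$
The inequality holds because degrading $U_{T^c}$ to level $\lambda$ can only increase the error.

A lattice point minus its dither equals the input plus independent noise, uniform on the Voronoi cell [3]. Call these outputs $U'$ and the noises $\xi$. An output determines both its lattice point and its dither. So the entropy of the lattice points in $T$, given the other points and all dithers, is $h(U'_T|U'_{T^c})-h(\xi_T)$.

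The divergence of $\xi$ from Gaussian noise of the same variances is $\frac12\ln(2\pi eG_k)$ per coordinate. Thus $h(\xi_T)/k$ tends to its Gaussian value. Let $\bar\xi$ be the noise vector across nodes at a uniformly chosen position in the block. By superadditivity and convexity of divergence, $\bar\xi$ tends to the Gaussian noise in total variation. It also has the same second moment. Therefore $Ef(\bar\xi)$ tends to its Gaussian value for every measurable $f$ of at most quadratic growth.

Let $q$ be the conditional density of $U_T$ given $U_{T^c}$. A density obtained by Gaussian smoothing is bounded above, and is bounded below by a Gaussian function. We may therefore take
$$f(x)=-E\ln q(X_T+x_T\mid X_{T^c}+x_{T^c}).$$
This gives $\limsup_k h(U'_T|U'_{T^c})/k\le h(U_T|U_{T^c})$.

By (5), for large $k$ the rate of every set $T$ exceeds the conditional entropy of its lattice points per snapshot. The same holds if we condition on finely quantized dithers. The Slepian–Wolf theorem for countable alphabets [20] then recovers the points with vanishing error probability.

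Finally, at each point of a fine finite net of locations, choose a bounded estimator whose error on $U$ is close to $m_u(\lambda_0)$. Its error on $U'$ converges to its error on $U$, and decoding failures contribute a vanishing amount. Mean-square continuity extends the bound to all $u$. ∎

### D. Distortion Computation

Take $g_i=\gamma(u_i)/n$, where $\gamma$ is continuous with minimum $\gamma_0>0$.

**Lemma 2.** *Assume (A1)–(A3).*

*(a) If $\lambda\sqrt{\gamma_0}\le n$, then $\lambda m_u(\lambda)\le C_0/\sqrt{\gamma_0}$ for all $u$, where $C_0$ depends only on the field.*

*(b) As $\lambda\to\infty$ and $n/\lambda\to\infty$, uniformly on compact subsets of $(0,1)$,*
$$\lambda m_u(\lambda)\le \frac{s(u)}{2\sqrt{\gamma(u)}}+o(1).$$

*Proof.* (a) If $\lambda\sqrt{\gamma_0}<1$, bound $m_u$ by the variance. Otherwise average the $j=\lceil n/(\lambda\sqrt{\gamma_0})\rceil$ nearest observations. By (2), the error is at most $Cj/n+dn/(j\lambda^2\gamma_0)$.

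(b) It suffices to bound the error along a sequence of locations $t\to u\in(0,1)$. Write $\gamma=\gamma(u)$.

*Learning the volatility.* The continuous part of the quadratic variation of $X$ is $\int S^2$. By (2), $S_u$ is therefore a function of the path $X$. It can be approximated in $L^2$ by bounded continuous functions of finitely many samples, and by (a) each sample is estimated consistently. Hence $\hat S=E[S_u|U(\lambda)]$ tends to $S_u$ in $L^2$. All these matrices lie in a fixed compact convex set of positive definite matrices.

*Smoothing.* Let $W'$ be a two-sided Brownian motion in $\mathbb R^d$. For a matrix kernel $K$ with $\int K=I$, put
$$\mathcal V(K,S)=E\Big|\int K(y)SW'_y\,dy\Big|^2+\frac1\gamma\int\operatorname{tr}K(y)K(y)^\top dy .$$
For $K(y)=\frac12\sqrt\gamma\,S e^{-\sqrt\gamma S|y|}$, each term equals $\operatorname{tr}S/(4\sqrt\gamma)$.

Fix $\epsilon>0$. By truncation and compactness, we can split the set of matrices into finitely many cells and choose continuous kernels $K^l$, supported in some $[-a,a]$, such that
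$$\mathcal V(K^l,S)\le \frac{\operatorname{tr}S}{2\sqrt\gamma}+\epsilon\quad\text{for }S\text{ in cell }l.$$
We choose cells whose boundaries have probability zero under the law of $S_u$.

Let $\tilde X^l$ average the observations with weights $(\lambda/n)K^l(\lambda(u_i-t))$, normalized to sum to $I$. Put $t_0=t-a/\lambda$. Let $\nu$ be the Lévy measure of $L$, and let $\Omega$ be the event that $L$ has no jump larger than $\delta$ within distance $a/\lambda$ of $t$. Write
$$\sqrt\lambda\,(\tilde X^l-X_t)=G^l+E^l,$$
where $G^l$ is the scaled error obtained when the field is replaced by $\sigma_{t_0}W$.

Given $\mathcal F_{t_0}$, the vector $G^l$ is centered Gaussian. By convergence of Riemann sums, its conditional second moment is $\mathcal V(K^l,S_{t_0})+o(1)$. On $\Omega$, the remainder comes from drifts, the variation of $\sigma$, and compensated small jumps. So
$$E[|E^l|^2;\Omega]\le C_\epsilon\int_{|x|\le\delta}|x|^2\nu(dx)+o(1).$$

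Let $\hat l$ be the cell of $\hat S$. With probability tending to one it is also the cell of $S_{t_0}$. Since the $G^l$ have bounded fourth moments,
$$E|G^{\hat l}|^2\le \frac{s(u)}{2\sqrt\gamma}+\epsilon+o(1).$$

*Removing the effect of large jumps.* Let $\bar X$ be the average of the $\lceil n\lambda^{-3/2}\rceil$ nearest observations. Its error $\zeta=\bar X-X_t$ has a signal part with second moment $O(\lambda^{-3/2}+1/n)=o(1/\lambda)$, and a Gaussian part with variance $O(\lambda^{-1/2})$. Hence $E[|\zeta|^2;|\zeta|>\eta]=o(1/\lambda)$ for every fixed $\eta>0$.

Project $\tilde X^{\hat l}$ onto the ball of radius $\eta$ about $\bar X$. If $|\zeta|\le\eta$, the ball contains $X_t$, so the resulting error is at most $\min(|\tilde X^{\hat l}-X_t|,2\eta)$. Otherwise it is at most $2|\zeta|$. Since $\Pr(\Omega^c)\le 2a\nu(|x|>\delta)/\lambda$,
$$\lambda m_t(\lambda)\le E[|G^{\hat l}+E^{\hat l}|^2;\Omega]+8a\eta^2\nu(|x|>\delta)+o(1).$$
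Take the upper limit, and then let $\eta$, $\delta$ and $\epsilon$ tend to zero in that order. ∎

### E. On the Choice of Scale

Fix $\epsilon\in(0,\frac12)$ and $\delta\in(0,\frac14)$. Put $\sqrt{\gamma_0}=\min_u\min\{r(u)/s(u),\,r(u)/(2C_0)\}$. Choose a continuous $\gamma$ with
$$\sqrt{\gamma_0}\le\sqrt\gamma\le 2(1-\epsilon)r/s,$$
equal to the lower bound within $\delta$ of the endpoints and to the upper bound on $[2\delta,1-2\delta]$. Take $\lambda_0=R$.

For nodes in $[\delta,1-\delta]$, Lemma 2 bounds the right side of (4) by $(1-\epsilon+o(1))Rr(u_i)/n$. For the other nodes, part (a) bounds it by $Rr(u_i)/(2n)$. The rate constraints therefore hold for large $R$. Lemmas 1 and 2 then give, uniformly in $J$,
$$R\int_JD_u\,du\le\frac1{1-\epsilon}\int_J\frac{s^2}{4r}+\frac{4\delta C_0}{\sqrt{\gamma_0}}+o(1).$$
Letting $\epsilon$ and $\delta$ tend to zero slowly proves the upper bound in Theorem 1.

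## III. Asymptotics of Arbitrary Codes

The converse rests on a local statement.

**Proposition 1.** *Assume (A1)–(A3), and fix $0<u'<u<v<v'<1$. Consider any sequence of codes in which the nodes inside $(u',v')$ have total rate at most $\rho\to\infty$. Then*
$$\liminf\ \rho\int_u^vD_t\,dt\ \ge\ \frac14\Big(\int_u^vs\Big)^2 .$$
*The number of nodes, the block length and the rates of the other nodes are arbitrary.*

We will show that $\rho$ bounds the energy of the posterior drift in each of the two directions, and that the two drifts are nearly orthogonal. Constants $C$ below depend only on the field and on $u',u,v,v'$.

### A. A Markov Reference Model

Put $\Theta=(Z_0,V,L)$ and
$$B_t=W_t+\int_0^t\Sigma(V_x,Z_x)^{-1}b_x\,dx.$$
Then $Y=Z-L$ solves $dY_t=\Sigma(V_t,Y_t+L_t)\,dB_t$.

Let $P$ be the true law of $(\Theta,B)$. Let $Q$ keep the law of $\Theta$ and make $B$ an independent Brownian motion. We use three published facts.

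- **(R1)** Adding an adapted drift to Brownian motion gives a law whose divergence from Wiener measure is at most half the expected energy of the drift [16], [21]. Applied given $\Theta$, this yields $\mathrm{KL}(P\|Q)\le C$.
- **(R2)** A driftless diffusion whose coefficient is bounded, uniformly elliptic, measurable in time and uniformly Lipschitz in space has two-sided Gaussian bounds on its transition density [22]. So under $Q$, given $\Theta$, for fixed $t<t'$,
$$c_1e^{-c_2|y-y'|^2}\le p_{t,t'}(y,y')\le c_2,$$
with positive constants independent of $\Theta$.
- **(R3)** With two bounded spatial derivatives, the solution maps $\phi_{t,t'}:Y_t\mapsto Y_{t'}$ form a flow of $C^1$ diffeomorphisms [23, Ch. 4]. Each is determined by $\Theta$ and the increments of $B$ on $[t,t']$. If $\Sigma_j$ are the columns of $\Sigma$, Liouville's formula reads
$$\ln\det\nabla\phi_{t,t'}=\sum_j\int_t^{t'}\operatorname{div}\Sigma_j\,dB^j-\frac12\sum_j\int_t^{t'}\operatorname{tr}\big[(\nabla\Sigma_j)^2\big]\,dx .$$

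We have $P\ll Q$, and Euler approximations converge in probability under both laws. Hence $Z$ is the same function of $(\Theta,B)$ under both. We run the same code under both laws.

From now on all variables are stacked over the $N$ snapshots, and $\Theta$ also contains the shared randomness. Expectations are under $P$ unless marked otherwise. We write $\langle x,y\rangle=E[x\cdot y]/N$, and $\|\cdot\|$ for the associated norm.

Divide $[u,v]$ at the points $t_k=u+k\tau$, where $\tau=(v-u)/m$. A subscript $k$ means evaluation at $t_k$. Define
$$F_k=\frac{B_{k+1}-B_k}{\sqrt\tau},\qquad \beta_k=E[F_k|\Theta,\Pi,Z_k],\qquad \alpha_k=E[F_{k-1}|\Theta,\Pi,Z_k].$$

### B. Rate Computation

**Lemma 3.** $\ \sum_{k=0}^{m-1}\|\beta_k\|^2\le2\rho+C$ *and* $\sum_{k=1}^{m}\|\alpha_k\|^2\le2\rho+C$.

*Proof.* Let $\omega$ be the path of increments of $B$ on $[u,v]$, and let $\omega_k$ be its piece on $[t_k,t_{k+1}]$. Write $\mathcal K(\omega|O)$ for the expected divergence from Wiener measure of the conditional law of $\omega$ given $O$.

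First let $O$ consist of $\Theta$ and the path $Z$ outside $(u,v')$. Given $O$ and the earlier bits, a bit written by a node outside this interval is determined. So $H(\Pi|O)\le N\rho$, and
$$\mathcal K(\omega|O,\Pi)=\mathcal K(\omega|O)+I(\omega;\Pi|O)\le\mathcal K(\omega|O)+N\rho. \tag{6}$$

For one snapshot, Bayes' rule shows that the $Q$-law of $\omega$ given $O$ has density
$$\frac{p_{v,v'}(Y_v,Y_{v'})}{p_{u,v'}(Y_u,Y_{v'})}$$
with respect to Wiener measure. By (R2), the $P$-expectation of its logarithm is at most $C$. The conditional divergence of $P$ from $Q$ is at most $C$ by (R1). Adding the two gives $\mathcal K(\omega|O)\le CN$.

By the chain rule,
$$\mathcal K(\omega|O,\Pi)=\sum_k\mathcal K(\omega_k|\omega_{<k},O,\Pi).$$
The conditioning in term $k$ determines $(\Theta,\Pi,Z_k)$. Dropping the rest of it, and replacing $\omega_k$ by $F_k$, can only decrease the divergence. The divergence of any law from the standard Gaussian is at least half the squared length of its mean. Term $k$ is thus at least $N\|\beta_k\|^2/2$, and the first bound follows.

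For the second bound, let $O$ consist of $\Theta$ and the path $Z$ outside $(u',v)$. Inequality (6) still holds. Under $Q$, given $\Theta$ and the path up to $u'$, the variable $Y_u$ is independent of $\omega$, and $Y_v=\phi_{u,v}(Y_u)$. A change of variables and Bayes' rule now give the density
$$\frac{p_{u',u}(Y_{u'},Y_u)}{p_{u',v}(Y_{u'},Y_v)\,\det\nabla\phi_{u,v}(Y_u)} .$$
The integrands in (R3) are bounded, so the logarithm again has $P$-expectation at most $C$. Hence $\mathcal K(\omega|O)\le CN$.

Apply the chain rule from right to left. Because the flow is invertible, $(\omega_{>k},O)$ determines $Z_{k+1}$. Term $k$ is therefore at least $N\|\alpha_{k+1}\|^2/2$. ∎

### C. The Two Directions Are Nearly Orthogonal

**Lemma 4.** $\ \sum_{k=1}^{m-1}\langle\alpha_k,\beta_k\rangle\ge-C\sqrt m$. *If $P=Q$, each term is zero.*

*Proof.* Under $Q$, given $(\Theta,Z_k)$, the field and the noise increments to the left of $t_k$ are independent of those to the right. Given $\Theta$, the event that $\Pi$ takes a specified value is an intersection of events that each depend on a single node. It is thus the intersection of a left event and a right event, and conditioning on it preserves the independence.

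Hence, under $Q$ and given $(\Theta,\Pi)$, the grid variables form a Markov chain with steps $Z_k\mapsto(F_k,Z_{k+1})$. If $P=Q$, this gives $\langle\alpha_k,\beta_k\rangle=\langle F_{k-1},F_k\rangle=0$.

In general, define a third law $P^\circ$ as follows. Draw $(\Theta,\Pi,Z_u)$ from $P$. Then draw each $(F_k,Z_{k+1})$ in turn from its $P$-conditional law given $(\Theta,\Pi,Z_k)$. By induction, $(\Theta,\Pi,Z_k,F_k,Z_{k+1})$ has the same law under $P^\circ$ as under $P$.

Compare the chain-rule expansions of $\mathrm{KL}(P^\circ\|Q)$ and $\mathrm{KL}(P\|Q)$ on these variables. The kernels of $Q$ depend only on $(\Theta,\Pi,Z_k)$. So by convexity each term of the first expansion is at most the corresponding term of the second. With (R1), this gives $\mathrm{KL}(P^\circ\|Q)\le CN$.

Put $T=\sum_{k=1}^{m-1}F_{k-1}\cdot F_k$. Under $P^\circ$, the vectors $F_{k-1}$ and $F_k$ are independent given $(\Theta,\Pi,Z_k)$, with conditional means $\alpha_k$ and $\beta_k$. Therefore
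$$E_{P^\circ}T=N\sum_k\langle\alpha_k,\beta_k\rangle .$$

Under $Q$, $T$ is a quadratic form in $mpN$ independent standard Gaussians, with trace zero and operator norm at most one. So $\ln E_Qe^{-\theta T}\le2\theta^2mpN$ for $0<\theta\le\frac14$. The variational formula for divergence gives
$$-E_{P^\circ}T\le CN/\theta+2\theta mpN .$$
Take $\theta=1/(4\sqrt m)$. ∎

Lemmas 3 and 4 together yield
$$\sum_{k=1}^{m-1}\|\alpha_k-\beta_k\|^2\le4\rho+C\sqrt m. \tag{7}$$

### D. Distortion Computation

Let $\hat X_t=E[X_t|\Theta,\Pi]$, $e_t=X_t-\hat X_t$, and $\bar D=\int_u^vD_t\,dt$. Then $\|e_t\|^2\le D_t$. Both $\hat X$ and $e$ are orthogonal projections of $X$, so they inherit the increment bound in (2). In particular,
$$\Big(\tau\sum_{k=1}^{m-1}\|e_k\|^2\Big)^{1/2}\le\sqrt{\bar D}+C\sqrt\tau. \tag{8}$$

Let $H_t=S_t^{-1}\sigma_t$, acting on each snapshot separately. Its rows are orthonormal, and it is continuous in $L^4$. We evaluate
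$$\Psi=\sqrt\tau\sum_{k=0}^{m-1}\langle X_{k+1}-X_k,\,H_kF_k\rangle$$
in two ways. The $o(1)$ terms refer to $\tau\to0$ and are uniform over $k$ and over codes. We assume $\rho\ge1$.

*From the field.* In $L^2$, we have $F_k=(W_{k+1}-W_k)/\sqrt\tau+O(\sqrt\tau)$. The increment of $X$ equals $\sigma_k(W_{k+1}-W_k)$, plus an increment of $L$, plus $o(\sqrt\tau)$. The increment of $L$ is $\mathcal F_0$-measurable, so it is orthogonal to $H_k(W_{k+1}-W_k)$. Since $\operatorname{tr}(\sigma^\top H)=\operatorname{tr}S$,
$$\Psi=\tau\sum_ks(t_k)+o(1)=\int_u^vs+o(1). \tag{9}$$

*From the code.* Split $X=\hat X+e$. Both $\hat X_{k+1}-\hat X_k$ and $H_k$ are determined by $(\Theta,\Pi,Z_k)$. By Lemma 3, the contribution of $\hat X$ is therefore
$$\sqrt\tau\sum_k\langle\hat X_{k+1}-\hat X_k,H_k\beta_k\rangle\le C\tau\sum_k\|\beta_k\|\le C\sqrt{\tau\rho}. \tag{10}$$

For the contribution of $e$, summation by parts gives
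$$\sum_{k=0}^{m-1}\langle e_{k+1}-e_k,H_kF_k\rangle=\sum_{k=1}^{m-1}\langle e_k,H_k(F_{k-1}-F_k)\rangle+\sum_{k=1}^{m-1}\langle e_k,(H_{k-1}-H_k)F_{k-1}\rangle+O(1).$$
In the first sum on the right, conditioning on $(\Theta,\Pi,Z_k)$ replaces $F_{k-1}-F_k$ by $\alpha_k-\beta_k$. In the second, $\|(H_{k-1}-H_k)F_{k-1}\|=o(1)$. This follows from Hölder's inequality for the Gaussian part of $F_{k-1}$, and from boundedness of $H$ for the rest.

The Cauchy–Schwarz inequality and (7)–(10) now give
$$\int_u^vs\le\big(\sqrt{\bar D}+C\sqrt\tau\big)\Big(\sqrt{4\rho+C\sqrt m}+o(\sqrt m)\Big)+C\sqrt{\tau\rho}+o(1). \tag{11}$$
Fix $M$ and take $m=\lceil M\rho\rceil$. As $\rho\to\infty$, (11) becomes
$$\int_u^vs\le(2+o(1))\sqrt{\rho\bar D}+C/\sqrt M+o(1).$$
Letting $M\to\infty$ proves Proposition 1. ∎

*Proof of (3).* In Theorem 1, the nodes in $(u',v')$ have total rate at most $R(\int_{u'}^{v'}r+o(1))$. Apply Proposition 1, and then let $u'\uparrow u$ and $v'\downarrow v$. This gives
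$$\liminf R\int_u^vD_t\,dt\ge\frac{(\int_u^vs)^2}{4\int_u^vr}.$$
Sum over a partition of a compact interval inside the interior of $J$. Then refine the partition and exhaust $J$. Together with Section II, this proves Theorem 1. ∎

### E. Some Intuitive Remarks

Lemma 3 alone would give $8\rho$ in place of $4\rho$ in (7). The resulting constant $1/8$ is below the centralized constant $2/\pi^2$. The missing factor of two comes from Lemma 4, which expresses that messages from individual nodes cannot couple the two sides of a cut.

The encoders do not track the volatility, which may be hidden from them. At a fixed lattice scale, both the information sent and the error made near $u$ are proportional to $\operatorname{tr}S_u$. This is already the optimal allocation among snapshots.

## IV. Applications in Sensor Networks

### A. Comparison Against a Centralized Encoder

Theorem 1 with $r=s/A$ gives $\limsup RD_n(R)\le A^2/4$, using noninteractive codes. Proposition 1 with $\rho=R$, and with $[u,v]$ increasing to $[0,1]$, gives the matching lower bound for all codes. The Appendix supplies the asymptotics of $D_X$, and Theorem 2 follows. ∎

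### B. A Network with Vanishing Per-Node Throughput

The schedule in [1], with links of $c_0$ bits per use, delivers $c_0/(6\sqrt n)$ bits per snapshot from each node. This is the case $r=1$ and $R=c_0\sqrt n\,(\ln2)/6$ of Theorem 1. For any field satisfying (A1)–(A3), the least distortion at this throughput is therefore
$$(1+o(1))\,\frac{3}{2c_0\sqrt n\,\ln2}\int_0^1s(u)^2\,du .$$
For the Brownian field of [1], the integral is $\sigma^2$.

The analysis in [1] treats a neighbor's reconstruction as if it were exact side information, which suggests distortion of order $1/n$. The true order is $n^{-1/2}$. Indeed, the neighbor's reconstruction error is much larger than the increment between adjacent nodes.

### C. A Planar Field

The Brownian sheet is the centered Gaussian field on $[0,1]^2$ with covariance $\min(u,u')\min(y,y')$.

**Theorem 3.** *Let $D(R)$ be the infimum of the integrated mean-squared error for the Brownian sheet, over all $n\times n$ grids of nodes and all codes of total rate at most $R$. With or without interaction, as $R\to\infty$,*
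$$D(R)\sim\frac{(\ln R)^2}{4\pi^2R}.$$

*Proof.* The sheet has the expansion $\sum_ka_kW^k_u\psi_k(y)$. Here $a_k=1/(\pi(k-\frac12))$, the $\psi_k$ are orthonormal, and the $W^k$ are independent Brownian motions.

For the converse, take $X=Z=(a_kW^k)_{k\le K}$ and put the other modes in $\Theta$. Each node then sees a function of $\Theta$ and of $Z$ at its own abscissa. By Parseval's identity, the error for the sheet is at least the error for $X$.

Follow Section III on $[u,1]$, with $P=Q$ and $H=I$. In Lemma 3, use $H(\Pi|\Theta)\le NR$. For the forward bound take $O=(\Theta,Z_u)$, so that $\mathcal K(\omega|O)=0$. For the backward bound take $O$ to be $\Theta$ and the value of $Z$ at the right endpoint, so that $\mathcal K(\omega|O)=\frac{NK}2\ln(1/u)$. The cross terms of Lemma 4 vanish, and so do the differences of $H$. Letting $\tau\to0$ with $R$, $K$ and $u$ fixed, the derivation of (11) gives
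$$(1-u)\sum_{k\le K}a_k\le\sqrt{D(R)\,\big(4R+K\ln(1/u)\big)}.$$
Take $K=\lfloor R/\ln R\rfloor$ and $u=1/\ln R$. The left side is asymptotic to $(\ln R)/\pi$, which gives the lower bound.

For achievability, use Lemma 1 with $g_i=1/n^2$ and $\lambda_0=\lambda$. As $n\to\infty$, the covariance operators of the sampled fields converge in trace norm to that of the sheet, whose eigenvalues are $a_j^2a_k^2$. Since $\prod_j(1+x^2a_j^2)=\cosh x$, the total rate and the distortion tend to
$$\frac12\sum_k\ln\cosh(\lambda a_k)\quad\text{and}\quad\frac1{2\lambda}\sum_ka_k\tanh(\lambda a_k).$$
Split each sum at $k=\lambda$. As $\lambda\to\infty$, the two are asymptotic to $\lambda\ln\lambda/(2\pi)$ and $\ln\lambda/(2\pi\lambda)$, which matches the lower bound. ∎

## V. Conclusions

For fields satisfying (A1)–(A3), one function, the mean volatility, determines the first-order tradeoff between the rates of all nodes and the errors in all regions of a dense network. Lattice quantization with binning attains this tradeoff. Under a total rate constraint, its distortion is asymptotically $\pi^2/8$ times the centralized one, about $0.91$ dB more, and public interaction cannot reduce this factor.

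These results need long blocks and high total rate, and they do not bound decoding complexity. They also need a Brownian component. We have not determined the exact constants for pure-jump fields or for fractional Brownian motion.

## Appendix: The Centralized Constant

For a random element $Y$ of $L^2[0,1]$, let $D_Y(R)$ be the infimum of $E\int|Y-\hat Y|^2$ subject to $I(Y;\hat Y)\le R$. Independent test channels give
$$\sqrt{D_{Y+Y'}(R+R')}\le\sqrt{D_Y(R)}+\sqrt{D_{Y'}(R')}.$$
Call $Y'$ *$\kappa$-small* if $\limsup RD_{Y'}(R)\le\kappa$. Take $R'=\sqrt\kappa R$, and apply the inequality with both $Y'$ and $-Y'$. It follows that adding a $\kappa$-small process changes finite upper and lower limits of $RD_Y(R)$ by amounts that vanish with $\kappa$.

We use two kinds of small processes.

1. Square-integrable elements of a finite-dimensional space are $0$-small, because their distortion decays exponentially in $R$. The same holds for square-integrable compound Poisson processes: describe the number of jumps, and then each location and size at a common rate.

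2. Suppose $Y'_0=0$ and $E|Y'_t-Y'_u|^2\le\kappa|t-u|$ for all small $|t-u|$. Observe $Y'$ in white noise of intensity $\lambda^{-2}$, and average over windows of length $1/(\lambda\sqrt\kappa)$. For large $\lambda$ the error is at most $(1+d)\sqrt\kappa/\lambda$. By the continuous-time I–MMSE formula [18], the information is at most $(1+d)\sqrt\kappa\,\lambda+O(1)$. So $Y'$ is $(1+d)^2\kappa$-small.

Partition $[0,1]$ into intervals $J_l$ with left endpoints $x_l$. By (2), we can approximate $\sigma$ on $J_l$, uniformly in $L^2$, by an $\mathcal F_{x_l}$-measurable matrix $\bar\sigma_l$ with finitely many values. Define
$$Y_t=\bar\sigma_l(W_t-W_{x_l})\quad\text{for }t\in J_l.$$
The difference $X-Y$ consists of a step function, the large jumps, and a process of the second kind with $\kappa$ as small as we wish. Also $\bar A=\sum_l|J_l|\,E\operatorname{tr}(\bar\sigma_l\bar\sigma_l^\top)^{1/2}$ approaches $A$. It suffices to prove that $RD_Y(R)\to2\bar A^2/\pi^2$.

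Given $\bar\sigma_l$, the piece $Y^l$ on $J_l$ splits along principal axes into independent scalar Brownian motions. Index by $j$ the finitely many triples of interval, value of $\bar\sigma_l$, and axis. Let $w_j$ be the probability of the value, and let $c_j$ be the interval length times the volatility along the axis. Then $\sum_jw_jc_j=\bar A$. By [11] and Brownian scaling, the distortion-rate function of component $j$ satisfies $D_j(R)\sim2c_j^2/(\pi^2R)$.

For the upper bound, describe all the $\bar\sigma_l$ at a fixed cost, and give component $j$ the rate $Rc_j/\bar A$.

For the lower bound, note that $Y^l$ is independent of $\mathcal F_{x_l}$ given $\bar\sigma_l$. For any test channel, the chain rule gives
$$I(Y;\hat Y)\ge\sum_lI(Y^l;\hat Y|\mathcal F_{x_l})\ge\sum_lI(Y^l;\hat Y|\bar\sigma_l)\ge\sum_jw_jR_j,$$
where $R_j$ is the conditional information about component $j$. For each $\epsilon>0$ there is an $R_0$ such that $D_j(x)\ge(1-\epsilon)2c_j^2/(\pi^2(x+R_0))$ for all $j$ and all $x\ge0$. By the Cauchy–Schwarz inequality, the distortion at rate $R$ is at least
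$$\sum_jw_jD_j(R_j)\ge(1-\epsilon)\frac{2\bar A^2}{\pi^2(R+O(1))}.\qquad∎$$
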